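\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\title{Exact strong laws for empirical distribution functions and plug-in estimators under pairwise mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z\"ahle's Marcinkiewicz--Zygmund strong law for the empirical distribution function of $\alpha$-mixing data uses only the dependence between pairs of observations. We determine exactly how far it can be improved under a pairwise hypothesis. Let the pairwise mixing coefficients be bounded by $a(n)$, where $n^\delta a(n)$ is nonincreasing for some $\delta>0$. For nondecreasing $\lambda$, a series test decides whether the uniform error is almost surely $o(n^{-1/2}\lambda(n)\log n)$ for all identically distributed sequences obeying this bound. A different test decides the same question for strictly stationary sequences. The counterexamples are absolutely regular and can have any continuous marginal. For pairwise independent data the two rates are $n^{-1/2}(\log n)^{2+\gamma}$ and $n^{-1/2}(\log n)^2(\log\log n)^\gamma$, each valid if and only if $\gamma>1/2$. For bounded data and $L^2$-Lipschitz functionals one factor $\log n$ disappears, and the sample mean shows that the tests remain sharp.
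\end{abstract}

\section{Introduction}

Let $(X_i)_{i\in\N}$ be real random variables with common distribution function $F$, and let $\widehat F_n=\frac1n\sum_{i=1}^n\eins_{[X_i,\infty)}$. A real functional $T$ is H\"older-$\beta$ continuous at $F$ for a norm $\|\cdot\|$ if $|T(G)-T(F)|={\cal O}(\|G-F\|^\beta)$ as $G$ tends to $F$ through the possible values of the $\widehat F_n$. Almost sure rates for $\widehat F_n$ then pass to the plug-in estimator $T(\widehat F_n)$. Z\"ahle \cite{Z} obtained strong laws for L-, V- and risk functionals in this way. His rates for dependent data come from \cite[Theorem 2.2]{Z}: if $r\in[0,\frac12)$ and the strong mixing coefficients satisfy $\alpha(n)={\cal O}(n^{-\vartheta})$ with $\vartheta>2r$, then
\begin{equation}\label{MZ}
n^r\|\widehat F_n-F\|_\infty\longrightarrow0\qquad\pr\mbox{-a.s.}
\end{equation}

Dependence enters his proof only through a second moment inequality of Rio \cite[Proposition 7.1]{Rio}, and that inequality needs only the \emph{pairwise} coefficients
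\[
\alpha_2(n):=\sup_{k\ge1}\ \sup_{A\in\sigma(X_k),\,B\in\sigma(X_{k+n})}\big|\pr[A\cap B]-\pr[A]\pr[B]\big|\ \le\ \alpha(n).
\]
So one may ask for the best conclusion that a bound on $\alpha_2$ allows. We answer this question by necessary and sufficient conditions. The observations in \cite{Z} need not be stationary, and stationarity turns out to change the answer.

Our main contribution is the construction of the counterexamples, above all the stationary ones. They are absolutely regular. That is, the total variation distance between the joint law of $(X_i)_{i\le k}$ and $(X_i)_{i\ge k+n}$ and the product of their laws has a supremum $\beta(n)$ over $k$ that tends to zero. In particular they are $\alpha$-mixing. We claim no rate for their coefficients $\alpha(n)$, and hence no optimality when the bound is imposed on $\alpha(n)$ instead of $\alpha_2(n)$. The examples show that any further improvement must use more than the pairwise bound and qualitative mixing.

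Section \ref{sec F} contains the results for $\widehat F_n$, and Section \ref{sec T} those for plug-in estimators. The upper bounds are proved in Section \ref{sec upper}. The examples are constructed in Sections \ref{sec lower} and \ref{sec mean}.

\section{Exact strong laws for $\widehat F_n$}\label{sec F}

Throughout, $a:\N\to[0,1]$ is a function such that
\begin{equation}\label{reg}
n^\delta a(n)\ \mbox{ is nonincreasing for some }\delta\in(0,1),
\end{equation}
and $\lambda:\N\to(0,\infty)$ is nondecreasing. The choice $a\equiv0$ corresponds to pairwise independence. We set
\[
V(n):=1+\sum_{i=1}^na(i),\qquad W(n):=\sum_{i=1}^n\frac{V(i)^{1/2}}{i},
\]
and consider the conditions
\begin{align}
\sum_{n=1}^\infty\frac{W(n)^2}{n\,\lambda(n)^2}&<\infty,\tag{I}\label{I}\\
\sum_{n=1}^\infty\frac{V(n)^{1/2}\,W(n)}{n\,\lambda(n)^2}&<\infty.\tag{S}\label{S}
\end{align}

\begin{theorem}\label{upper}
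Let $(X_i)$ be identically distributed with distribution function $F$ and $\alpha_2(n)={\cal O}(a(n))$, where $a$ satisfies \eqref{reg}. Suppose that \eqref{I} holds, or that $(X_i)$ is strictly stationary and \eqref{S} holds. Then
\[
\frac{\sqrt n\,\|\widehat F_n-F\|_\infty}{\lambda(n)\log n}\longrightarrow0\qquad\pr\mbox{-a.s.}
\]
\end{theorem}

The proof combines known tools: Rio's inequality, chaining in time as in \cite{Z}, and, in the stationary case, Cuny's use of the maximal ergodic theorem on each level of the chain \cite[Proposition 4.1]{Cuny2}. Our main result says that these tools lose nothing.

\begin{theorem}\label{lower}
Let $a$ satisfy \eqref{reg}, and let $F$ be a continuous distribution function.
\begin{itemize}
\item[(i)] If \eqref{I} fails, there is an absolutely regular sequence $(X_i)$ with common distribution function $F$ such that $\alpha_2(n)\le a(n)$ for all $n$ and
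\begin{equation}\label{div}
\limsup_{n\to\infty}\frac{\sqrt n\,\|\widehat F_n-F\|_\infty}{\lambda(n)\log n}=\infty\qquad\pr\mbox{-a.s.}
\end{equation}
\item[(ii)] If \eqref{S} fails, there is a strictly stationary sequence with the same properties.
\end{itemize}
\end{theorem}

\begin{example}\label{table}
Let $a(n)=n^{-\vartheta}$. For $\vartheta<1$, $\vartheta=1$ and $\vartheta>1$, the order of $V(n)$ is $n^{1-\vartheta}$, $\log n$ and $1$, and that of $W(n)$ is $n^{(1-\vartheta)/2}$, $(\log n)^{3/2}$ and $\log n$. Let $\varepsilon_n$ be an entry of the following table. Then $\|\widehat F_n-F\|_\infty=o(\varepsilon_n)$ holds almost surely for every sequence in the respective class if and only if $\gamma>\frac12$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & identically distributed & strictly stationary\\ \hline
$0<\vartheta<1$ & $n^{-\vartheta/2}(\log n)^{1+\gamma}$ & $n^{-\vartheta/2}(\log n)^{1+\gamma}$\\
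$\vartheta=1$ & $n^{-1/2}(\log n)^{5/2+\gamma}$ & $n^{-1/2}(\log n)^{5/2}(\log\log n)^\gamma$\\
$\vartheta>1$, or $a\equiv0$ & $n^{-1/2}(\log n)^{2+\gamma}$ & $n^{-1/2}(\log n)^{2}(\log\log n)^\gamma$
\end{tabular}
\end{center}
In particular, for $r\in(0,\frac12)$ the bound $\alpha_2(n)={\cal O}(n^{-\vartheta})$ implies \eqref{MZ} if and only if $\vartheta>2r$, even among stationary absolutely regular sequences.\hfill$\Diamond$
\end{example}

The power $n^{-\vartheta/2}$ in the first row already occurs for fractional Gaussian noise \cite{DT}, which is not $\alpha$-mixing and does not produce these logarithms. The critical exponent $5/2$ in the last row is familiar from metric discrepancy theory. Erd\H os and Koksma \cite{EK} and Cassels \cite{Cassels} proved the bound $n^{-1/2}(\log n)^{5/2+\varepsilon}$ for the discrepancy of $(m_ix)$ modulo one, for increasing integers $m_i$ and almost every $x$. After a random rotation these points are pairwise independent. Baker \cite{Baker} lowered the exponent for such sequences to $3/2$ by means of the Carleson--Hunt theorem. Theorem \ref{lower} shows that no lowering is possible for general pairwise independent sequences, whereas under stationarity the critical exponent is $2$.

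Stationary, pairwise independent, absolutely regular sequences that violate the central limit theorem were constructed by Bradley \cite{Bradley}. The use of renewal processes to show that strong laws under mixing are sharp appears in Berbee \cite{Berbee}. We are not aware of an earlier sharp lower bound for any entry of the table.

The last row extends to the nonuniform norms $\|\psi\|_\phi:=\|\psi\phi\|_\infty$ of \cite{Z}. Here the weight function $\phi$ is continuous, positive, bounded away from zero, and first nonincreasing, then nondecreasing. Let $Q_\phi(u):=\sup\{x\ge0:\pr[\phi(X_1)>x]>u\}$. The condition below is the pairwise form of the one in \cite{DMR}.

\begin{theorem}\label{weighted}
Let $(X_i)$ be identically distributed with distribution function $F$, and assume that
\[
\int_0^1Q_\phi(u)^2\,du+\sum_{n=1}^\infty\int_0^{\alpha_2(n)}Q_\phi(u)^2\,du<\infty.
\]
Suppose that $\sum_n(\log n)^2/(n\lambda(n)^2)<\infty$, or that $(X_i)$ is strictly stationary and $\sum_n\log n/(n\lambda(n)^2)<\infty$. Then $\sqrt n\,\|\widehat F_n-F\|_\phi=o(\lambda(n)\log n)$ $\pr$-a.s.
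\end{theorem}

By Theorem \ref{lower} with $a\equiv0$, both conditions on $\lambda$ are sharp for every weight function $\phi$ and every continuous $F$ with $\int\phi^2\,dF<\infty$.

\section{Exact strong laws for $T(\widehat F_n)$}\label{sec T}

Theorems \ref{upper} and \ref{weighted} give rates for all functionals that are H\"older continuous for a sup-norm. For many functionals this route wastes a factor $\log n$. Let $\|\cdot\|_2$ be the norm of $L^2(dx)$.

\begin{theorem}\label{plug}
Let $a$ satisfy \eqref{reg}.
\begin{itemize}
\item[(i)] Under the assumptions of Theorem \ref{upper}, let the $X_i$ take values in a compact interval. Then $\sqrt n\,\|\widehat F_n-F\|_2=o(\lambda(n))$ $\pr$-a.s. If $T$ is H\"older-$\beta$ continuous at $F$ for $\|\cdot\|_2$, then
\[
|T(\widehat F_n)-T(F)|=o\big((\lambda(n)/\sqrt n)^\beta\big)\qquad\pr\mbox{-a.s.}
\]
\item[(ii)] If \eqref{I} fails, there is an absolutely regular sequence of Bernoulli variables $X_i$ with mean $\frac13$ such that $\alpha_2(n)\le a(n)$ for all $n$ and
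\[
\limsup_{n\to\infty}\frac{|\sum_{i=1}^n(X_i-\frac13)|}{\sqrt n\,\lambda(n)}=\infty\qquad\pr\mbox{-a.s.}
\]
If \eqref{S} fails, there is a strictly stationary sequence with these properties.
\end{itemize}
\end{theorem}

Part (i) applies with $\beta=1$ to the L-functional ${\cal L}_K(F)=\int x\,dK(F(x))$ whenever $K$ is Lipschitz, because $|{\cal L}_K(G)-{\cal L}_K(F)|\le\int|K(G(x))-K(F(x))|\,dx$. It therefore also applies to risk functionals $\sup_K{\cal L}_K$ with uniformly Lipschitz kernels. The mean belongs to both classes, so by part (ii) the tests are sharp for each class as a whole.

For $a\equiv0$, condition \eqref{I} is the Rademacher--Menshov condition. Its sharpness for general orthonormal systems is classical, see Tandori \cite{Tandori} and, for $\pm1$-valued systems, Kashin \cite{Kashin}. For centered stationary sequences whose partial sums $S_n$ have variance ${\cal O}(n)$, Cuny \cite[Theorem 4.5 and the subsequent remarks]{Cuny1} proved that $S_n=o(\sqrt n\log n\,(\log\log n)^\gamma)$ almost surely for $\gamma>\frac12$. Part (ii) shows that this fails for $\gamma=\frac12$, even for bounded, pairwise independent, absolutely regular sequences.

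\section{Proof of Theorems \ref{upper}, \ref{weighted} and \ref{plug}\,(i)}\label{sec upper}

From now on we assume without loss of generality that $\lambda\ge1$. The letters $c,C$ denote positive constants that do not depend on the running indices.

\subsection{Ternary form of the tests}\label{ternary}

Put $v_0:=1$, $v_j:=3^ja(3^j)$ for $j\ge1$, and
\[
V_N:=\sum_{j=0}^Nv_j,\qquad W_N:=\sum_{j=0}^NV_j^{1/2},\qquad\lambda_N:=\lambda(3^N).
\]
Then $W_N/(N+1)$ is nondecreasing. From $v_{j+1}\le3v_j$ and \eqref{reg} we get
\begin{equation}\label{basic}
V_{N+1}\le4V_N,\quad W_{N+1}\le3W_N,\quad V_N\le C3^{(1-\delta)N},\quad\sum_{j:\,3^j>n}a(3^j)\le Ca(n).
\end{equation}
For $3^N\le n<3^{N+1}$, the numbers $V(n)$ and $W(n)$ are comparable to $V_N$ and $W_N$. Moreover $V_N^{1/2}W_N$ is comparable to $W_N^2-W_{N-1}^2$. Hence \eqref{I} is equivalent to $\sum_NW_N^2/\lambda_N^2<\infty$, and \eqref{S} to $\sum_N(W_N^2-W_{N-1}^2)/\lambda_N^2<\infty$.

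Fix $\eta:=\delta/8$. Let $N_0:=0$, and let $N_k$ be the least $N$ with $W_N\ge(1+\eta/2)W_{N_{k-1}}$. The monotonicity of $W_N/(N+1)$ gives $N_k\le(1+\eta/2)(N_{k-1}+1)$. So for large $k$,
\begin{equation}\label{Nk}
W_{N_k}\le4W_{N_{k-1}},\qquad W_{N_k}-W_{N_{k-1}}\ge\tfrac\eta4W_{N_k},\qquad N_k-N_{k-1}\le\eta N_k.
\end{equation}
The sum of $(W_N^2-W_{N-1}^2)/\lambda_N^2$ over $N_{k-1}<N\le N_k$ therefore lies between $cW_{N_k}^2/\lambda_{N_k}^2$ and $16W_{N_{k-1}}^2/\lambda_{N_{k-1}}^2$. Thus
\begin{equation}\label{tests}
\eqref{I}\iff\sum_N\frac{W_N^2}{\lambda_N^2}<\infty,\qquad\qquad
\eqref{S}\iff\sum_k\frac{W_{N_k}^2}{\lambda_{N_k}^2}<\infty.
\end{equation}
In both series consecutive numerators have bounded ratios, and $N_k+R\le N_{k+R}$. So if one of them diverges, it still diverges when $\lambda_N$ is replaced by $\lambda_{N+R}$ for a fixed $R\in\N$.

\subsection{Auxiliary results}

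Let $\|\cdot\|$ be one of our three norms, and set $D_{m,n}:=\|\sum_{i=m+1}^{m+n}(\eins_{[X_i,\infty)}-F)\|$.

\begin{lemma}\label{chain}
Let $\kappa\in\{0,1\}$, and assume that $\ex[D_{m,n}^2]\le CnV(n)(\log2n)^{2\kappa}$ for all $m,n$. If \eqref{I} holds, or if $(X_i)$ is strictly stationary and \eqref{S} holds, then $D_{0,n}=o(\sqrt n\,\lambda(n)(\log n)^\kappa)$ $\pr$-a.s.
\end{lemma}

\begin{proof}
For $j\le N$ let $A_{j,N}:=(3^{-N}\sum_{0\le b<3^{N-j}}D_{b3^j,3^j}^2)^{1/2}$. Then $\ex[A_{j,N}^2]\le\sigma_j^2$ with $\sigma_j:=C(j+1)^\kappa V_j^{1/2}$. The ternary expansion of $n$ gives
\begin{equation}\label{chaining}
\max_{n\le3^N}D_{0,n}\le2\cdot3^{N/2}\sum_{j=0}^NA_{j,N}.
\end{equation}
By the inequalities of Minkowski and Markov, the last sum exceeds $\varepsilon N^\kappa\lambda_{N-1}$ with probability at most $C\varepsilon^{-2}W_{N-1}^2/\lambda_{N-1}^2$. Under \eqref{I} the claim follows from \eqref{tests} and the Borel--Cantelli lemma.

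In the stationary case let $A_j:=\sup_{N\ge j}A_{j,N}$. The maximal ergodic theorem gives $\pr[A_j>y]\le\sigma_j^2/y^2$. Hence, for every event $E$,
\[
\ex[A_j\eins_E]\le\int_0^\infty\min\{\pr[E],\sigma_j^2/y^2\}\,dy=2\sigma_j\pr[E]^{1/2}.
\]
Taking $E=\{\sum_{j\le N_k}A_j>\varepsilon N_k^\kappa\lambda_{N_{k-1}}\}$ and summing over $j\le N_k$, we obtain $\pr[E]\le C\varepsilon^{-2}W_{N_{k-1}}^2/\lambda_{N_{k-1}}^2$. Under \eqref{S} this is summable in $k$. For $3^{N_{k-1}}<n\le3^{N_k}$, inequality \eqref{chaining} with $N=\lceil\log_3n\rceil$ yields $D_{0,n}\le2\sqrt{3n}\sum_{j\le N_k}A_j$. Since $N_k\le C\log n$ and $\lambda_{N_{k-1}}\le\lambda(n)$, the claim follows.
\end{proof}

Let $U_i:=F(X_i-)+\zeta_i(F(X_i)-F(X_i-))$, where $(\zeta_i)$ is i.i.d.\ uniform on $[0,1]$ and independent of $(X_i)$. The $U_i$ are uniform, they have the same coefficients $\alpha_2(n)$, and almost surely $X_i\le x$ is equivalent to $U_i\le F(x)$ for all $x$. Fix $m,n$ and put $\nu(I):=\sum_{i=m+1}^{m+n}(\eins_I(U_i)-|I|)$. The next lemma is a local form of Rio's inequality, and the argument is his.

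\begin{lemma}\label{rio}
For $\tau\in[0,1]$ let $B_\tau:=\tau+8\sum_{i=1}^{n-1}\min\{\alpha_2(i),\tau\}$. Then
\[
\ex\Big[\sup_{y\le\tau}\nu([0,y])^2\Big]\le(3+\log_2n)^2\,nB_\tau,
\]
and the same bound holds for the supremum over $y\ge1-\tau$.
\end{lemma}

\begin{proof}
If $|f|\le\eins_{[0,\tau]}$, then $|{\rm Cov}(f(U_k),f(U_{k+i}))|\le\min\{4\alpha_2(i),\tau\}$. So $\sum_{i=m+1}^{m+n}f(U_i)$ has variance at most $nB_\tau$. Take $f=\sum_k\pm\eins_{I_k}$ for a partition $(I_k)$ of $[0,\tau]$ and average over the signs. This gives $\sum_k\ex[\nu(I_k)^2]\le nB_\tau$.

Let $d:=\lceil\log_2n\rceil$, and let ${\cal I}_g$ be the partition of $[0,\tau]$ into $2^g$ equal intervals. By binary expansion and monotonicity,
\[
\sup_{y\le\tau}|\nu([0,y])|\le\sum_{g=0}^d\max_{I\in{\cal I}_g}|\nu(I)|+n\tau2^{-d}.
\]
Each of these $d+2$ terms has second moment at most $nB_\tau$. The second assertion follows by symmetry.
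\end{proof}

\subsection{Completion of the proofs}

Theorem \ref{upper} follows from Lemma \ref{rio} with $\tau=1$ and Lemma \ref{chain} with $\kappa=1$.

For Theorem \ref{weighted} we may assume $\phi>1$. Let $\tau_i:=\pr[\phi(X_1)>2^i]$, $i\ge0$. If $2^i<\phi(x)\le2^{i+1}$, then $F(x)\le\tau_i$ or $F(x)\ge1-\tau_i$. So Lemma \ref{rio} gives $\ex[D_{m,n}^2]\le Cn(\log2n)^2\sum_i4^iB_{\tau_i}$ for the norm $\|\cdot\|_\phi$. Since $u<\tau_i$ implies $Q_\phi(u)\ge2^i$, we have $\sum_i4^i\min\{y,\tau_i\}\le\frac43\int_0^yQ_\phi^2\,du$ for $y\in[0,1]$. Hence $\sum_i4^iB_{\tau_i}$ is bounded in $n$, and Lemma \ref{chain} applies with $a\equiv0$ and $\kappa=1$.

For Theorem \ref{plug}\,(i), integrate the bound $\ex[\nu([0,F(x)])^2]\le CnV(n)$ over the compact interval and use Lemma \ref{chain} with $\kappa=0$. The choice $\lambda(n)=\sqrt n$ satisfies \eqref{I}, so $\|\widehat F_n-F\|_2\to0$ almost surely, and the assertion on $T$ follows as well.

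\section{Proof of Theorem \ref{lower}}\label{sec lower}

It suffices to construct uniform variables $U_i$ and to put $X_i:=F^\leftarrow(U_i)$, because a continuous $F$ takes every value in $(0,1)$. We will join finite blocks of two kinds. Rare \emph{bursts} (Section \ref{part1}) produce large deviations. Their covariances telescope, but leave a positive term that the bound $a$ need not allow. \emph{Stratified blocks} (Section \ref{part2}) cancel this term (Section \ref{part3}). In a stationary sequence all scales share one unit of time, so a single stratified block has to serve many scales at once.

A \emph{block} is a random vector $(U_0,\dots,U_{L-1})$ with uniform marginals on $[0,1)$ whose length $L$ is a power of $3$. We extend it to $(U_s)_{s\ge0}$ by appending independent copies. For $s\ne t$ let $\Gamma(s,t)$ be the law of $(U_s,U_t)$ minus Lebesgue measure on $[0,1)^2$. We identify signed measures with their densities when these exist, and write $\|\mu\|_\Box:=\sup_{A,B}|\mu(A\times B)|$. The block has \emph{height} $z$ if the event
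\begin{equation}\label{fire}
\max_{n\le L}\ \sup_{y}\Big|\sum_{s<n}(\eins_{[0,y]}(U_s)-y)\Big|\ge z
\end{equation}
has probability at least $3/100$. A \emph{design} is a finite family of blocks with weights $e_i>0$. It has \emph{cost} at most $\varepsilon$ if
\[
\sum_ie_i\le\varepsilon\qquad\mbox{and}\qquad\Big\|\sum_ie_i\Gamma_i(s,t)\Big\|_\Box\le\varepsilon\,a(|s-t|)\quad\mbox{for all }s\ne t.
\]

A \emph{$j$-cell} is a set $\{b3^j,\dots,(b+1)3^j-1\}$, $b\in\N_0$. We put
\[
P_j(s,t):=3^{-j}\eins\{s,t\mbox{ lie in the same $j$-cell}\},\qquad O_j(s,t):=\eins\{s,t\mbox{ lie in different $j$-cells}\}.
\]
For $x\in[0,1)$ let $x_1,x_2,\dots$ be its ternary digits and $x^{(h)}:=\sum_{j\le h}x_j3^{-j}$. Let
\[
q_j(y,y'):=3^j\eins\{y_i=y_i'\mbox{ for all }i\le j\}.
\]
For $l'<l$, the function $q_l-q_{l'}$ is the kernel of an orthogonal projection in $L^2[0,1)$. Hence $\|q_l-q_{l'}\|_\Box\le1$.

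\subsection{Auxiliary results, Part I: bursts}\label{part1}

Let $\chi(d)=0,-1,1$ for $d\equiv0,1,2$ modulo $3$, respectively, and define
\[
g_j(x,y):=3^j\,\eins\{y_i=x_i\mbox{ for all }i<j\}\,\chi(y_j-x_j),\qquad j\ge1.
\]
These functions replace the Hilbert matrix in Menshov's classical example. Ternary systems of this kind are used for orthogonal series by Paszkiewicz \cite{Pasz}.

\begin{lemma}\label{kernel}
Each $g_j$ integrates to zero in either variable, and for fixed $x$ the sets $\{g_j(x,\cdot)\ne0\}$ are disjoint. Moreover,
\begin{align}
\int_0^{x^{(h)}}g_j(x,y)\,dy&=\eins\{x_j=1\}\qquad(j\le h),\label{prim}\\
\int_0^1g_j(x,y)g_{j'}(x,y')\,dx&=3\,(q_j-q_{j-1})(y,y')\,\eins\{j=j'\}.\label{cov}
\end{align}
\end{lemma}

\begin{proof}
The values of $\chi$ sum to zero, and $g_j(x,y)\ne0$ only if $j$ is the first digit at which $x$ and $y$ differ. This gives the first two assertions. The integral in \eqref{prim} equals $\sum_{0\le d<x_j}\chi(d-x_j)$, which is $0,1,0$ for $x_j=0,1,2$. For $j<j'$, identity \eqref{cov} follows by averaging over $x_{j'}$ first. For $j=j'$ it follows from $\sum_{d=0}^2\chi(y_j-d)\chi(y_j'-d)=3\cdot\eins\{y_j=y_j'\}-1$.
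\end{proof}

\begin{lemma}\label{burst}
Let $h\ge1$, $0\le i\le N-h$ and $0\le l'<l$ be integers, and let $e>0$. Let $w_*$ and $w_j$, $N-h<j\le N$, be numbers in $[0,\,e\,3^N9^{-(i+h+l)}]$. Then there is a block of length $3^N$ with
\begin{equation}\label{burstcov}
e\,\Gamma=O_i\Big(w_*P_N+\sum_{N-h<j\le N}w_j(P_{j-1}-P_j)\Big)(q_l-q_{l'})
\end{equation}
and with height
\[
3^{N/2}\Big(\frac{l-l'}{108\sqrt e}\sum_{N-h<j\le N}\sqrt{w_j}\ -\ 1\Big).
\]
If $(l',l)=(0,1)$, this remains true when the supremum in \eqref{fire} is replaced by the value at $y=\frac13$.
\end{lemma}

\begin{proof}
Put $L:=3^N$. Choose $x,\xi$ uniformly in $[0,1)$ and mark a uniformly chosen position in each $i$-cell, all independently. Let $\theta_s:=3^i$ if $s$ is marked and $\theta_s:=0$ otherwise. Define
\[
H_s:=\sqrt{3w_*}+\sum_{d=1}^h\sqrt{w_{N-d+1}}\;g_d(\xi,s/L),\qquad G(y):=\sum_{l'<j\le l}g_j(x,y).
\]
Given these choices, let $U_0,\dots,U_{L-1}$ be independent with densities
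\[
y\mapsto1+(9eL)^{-1/2}\,\theta_sH_s\,G(y).
\]
These are probability densities, since $\int G\,dy=0$ and the disjointness in Lemma \ref{kernel} gives $|\theta_sH_sG|\le2\sqrt{eL}$. As $\ex[G(y)]=0$, each $U_s$ is uniform, and for $s\ne t$ the linear terms in the density of $(U_s,U_t)$ vanish. We have $\ex[\theta_s\theta_t]=O_i(s,t)$ and $q_d(s/L,t/L)=LP_{N-d}(s,t)$. By \eqref{cov},
\[
\ex[H_sH_t]=3L\Big(w_*P_N+\sum_jw_j(P_{j-1}-P_j)\Big)(s,t),\qquad\ex[G(y)G(y')]=3(q_l-q_{l'})(y,y').
\]
This proves \eqref{burstcov} within one copy of the block. For $s,t$ in different copies both sides vanish.

Now take $n:=L\xi^{(h)}$ and $y:=x^{(l)}$. The function $s\mapsto H_s$ is constant on $(N-h)$-cells, hence on $i$-cells, and $n$ is a multiple of $3^{N-h}$. By \eqref{prim}, the conditional mean of $\sum_{s<n}(\eins_{[0,y]}(U_s)-y)$ is therefore at least
\[
\frac13\sqrt{\frac Le}\ \Big(\sum_{d=1}^h\sqrt{w_{N-d+1}}\,\eins\{\xi_d=1\}\Big)\Big(\sum_{l'<j\le l}\eins\{x_j=1\}\Big).
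\]
A random variable in $[0,S]$ with mean $S/3$ is at least $S/6$ with probability at least $1/5$. So with probability at least $1/25$ both sums reach a sixth of their maximal values. The conditional variance is at most $L/4$, so the fluctuation around the conditional mean is at most $\sqrt L$ with conditional probability at least $3/4$. This gives the height. If $(l',l)=(0,1)$, then $x_1=1$ on the event used, that is, $y=\frac13$.
\end{proof}

\subsection{Auxiliary results, Part II: stratified blocks}\label{part2}

\begin{lemma}\label{strat}
For $p$ in a finite nonempty set of integers, let $i_p,j_p,l_p',l_p\in\N_0$ satisfy $l_p'<l_p<j_p-i_p$. Assume that $j_p\le i_{\tilde p}$ and $l_p\le l'_{\tilde p}$ whenever $p<\tilde p$. Then there is a block of length $3^{\max j_p}$ with
\[
\Gamma=-\frac12\sum_pO_{i_p}P_{j_p}\,(q_{l_p}-q_{l_p'}).
\]
\end{lemma}

\begin{proof}
We start from the block of length one and add the indices $p$ in increasing order. After step $p$, the digits of the $U_s$ beyond the $l_p$th will be i.i.d.\ uniform and independent of the earlier digits.

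Let $(i,j,l',l)$ be the parameters of the next step. Join independent copies of the previous block up to length $3^j$. Different $i$-cells are then independent. Call the first $l'$ digits of $U_s$ its \emph{prefix}. Number the positions of each $i$-cell by an independent uniform permutation. The positions with a given number form a \emph{column}. A column has $M:=3^{j-i}\ge3^{l+1}$ positions, and their prefixes are i.i.d.\ uniform.

Given the prefixes and the columns, we redraw the digits $l'+1,\dots,l$, independently in different columns. There are $d:=3^{l-l'}$ possible strings of these digits. Within a column, split the positions with a given prefix uniformly at random into as many groups of size $d$ as possible. In total fewer than $3^l\le M/2$ positions of the column are left over. By exchangeability, two given positions of the column share a group with probability at least $(d-1)/(2M)$. Retain each group independently with a fixed probability, chosen so that two given positions share a retained group with probability exactly $(d-1)/(2M)$. Assign the $d$ strings to the members of each retained group by a uniform random bijection. All other positions receive independent uniform strings.

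Given all prefixes and groups, every string is uniform, and two strings are independent unless they belong to the same retained group. So the marginals remain uniform, and the law of $(U_s,U_t)$ changes only on the event that $s,t$ share a retained group. This event has probability
\[
O_i(s,t)\,3^{-i}\,\frac{d-1}{2M}=\frac{d-1}2\,O_i(s,t)P_j(s,t)\qquad(s,t<3^j).
\]
On it the common prefix is uniform by symmetry, and the conditional density of the pair changes from $q_{l'}$ to
\[
\frac{d\,q_{l'}-q_l}{d-1}=q_{l'}-\frac{q_l-q_{l'}}{d-1}.
\]
Thus the step adds $-\frac12O_iP_j(q_l-q_{l'})$ to $\Gamma$.
\end{proof}

\subsection{Auxiliary results, Part III: designs of small cost}\label{part3}

Fix an integer $Q\ge1/\eta$ and put $J_p:=Q^p$. The \emph{epoch} of $N$ is the integer $p$ with $J_{p-1}<N\le J_p$. A \emph{band} is an integer interval $(N-h,N]$ with $1\le h\le\eta N$, and $N$ is its \emph{top}.

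\begin{proposition}\label{design}
There are $c_0,C_0>0$, and for each $\varepsilon\in(0,1]$ a number $N(\varepsilon)$, with the following property. Take finitely many disjoint bands $(N-h,N]$ whose tops are at least $N(\varepsilon)$ and have epochs that are congruent modulo $4$. Attach to them weights $e_N\ge3^{-\eta N}$ with sum at most $\varepsilon$. Then there is a design of cost at most $C_0\varepsilon$ which contains, for each of the bands, a block of length $3^N$, weight $e_N$ and height
\begin{equation}\label{height}
3^{N/2}\Big(c_0N\,(W_N-W_{N-h})\sqrt{\varepsilon/e_N}-1\Big).
\end{equation}
No block of the design is longer than the longest of these.
\end{proposition}

\begin{proof}
By \eqref{basic} and $7\eta<\delta$, we can choose $N(\varepsilon)>Q^5$ so that
\begin{equation}\label{large}
\eta j\ge1\ \mbox{ and }\ V_j\le3^{(1-7\eta)j}\ \mbox{ for }j>N(\varepsilon)/Q^3,\qquad\sum_{j>N(\varepsilon)/Q^3}3^{-\eta j}\le\varepsilon.
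\end{equation}
Below, $p$ runs through the epochs of the given tops, and $T_p$ is the largest top in epoch $p$. Note that $J_{p-3}\ge N(\varepsilon)/Q^3$.

\emph{Step 1: bursts.} The intervals $(J_{p-3},T_p]$ are disjoint, and the given bands of epoch $p$ lie in $(J_{p-2},T_p]$. Cover the rest of $(J_{p-3},T_p]$ by one-point bands $\{j\}$ with weights $3^{-\eta j}$. Put
\[
w_j:=\begin{cases}\varepsilon(V_j-V_{J_{p-3}}),&J_{p-3}\le j\le J_{p-2},\\ \varepsilon V_j,&J_{p-2}<j\le T_p.\end{cases}
\]
To every band $(N-h,N]$ of this partition, with its weight $e$, apply Lemma \ref{burst} with $i=l=J_{p-4}$ and $l'=J_{p-5}$. Take $w_*=w_{T_p}$ if $N=T_p$, and $w_*=0$ otherwise. The lemma applies because $i,h,l\le\eta N$, so that $e3^N9^{-(i+h+l)}\ge3^{(1-7\eta)N}\ge V_N$. Since $l-l'\ge N/(2Q^4)$, the given bands obtain the height \eqref{height} with $c_0:=1/(216Q^4)$.

Write $\Pi_p:=O_{J_{p-4}}(q_{J_{p-4}}-q_{J_{p-5}})$. Summation by parts gives
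\[
w_{T_p}P_{T_p}+\sum_{J_{p-3}<j\le T_p}w_j(P_{j-1}-P_j)=\sum_{J_{p-3}<j\le T_p}(w_j-w_{j-1})P_{j-1}.
\]
Hence the sum of $e\Gamma$ over all bursts equals
\begin{equation}\label{total}
\varepsilon\sum_pV_{J_{p-3}}P_{J_{p-2}}\Pi_p\ +\ \varepsilon\sum_p\ \sum_{J_{p-3}<j\le T_p}v_jP_{j-1}\Pi_p.
\end{equation}
At $(s,t)$, the second term has $\|\cdot\|_\Box$-norm at most $3\varepsilon\sum_{j:\,3^j>|s-t|}a(3^j)$.

\emph{Step 2: cancellation of the first term.} Let $0\le r\le\max_pJ_{p-3}$ be an integer with $v_r>0$. Apply Lemma \ref{strat} to the epochs $p$ with $J_{p-3}\ge r$, with
\[
(i_p,j_p,l_p',l_p):=\big((J_{p-4}-r)^+,\ J_{p-2}-r,\ J_{p-5},\ J_{p-4}\big).
\]
Its hypotheses hold because $j_p-i_p\ge J_{p-2}-J_{p-3}>J_{p-4}$ and different epochs differ by at least $4$. Repeat each entry of the resulting block $3^r$ times. Denote the measures of the new block by $\Gamma^{(r)}$, and give it the weight $2\varepsilon v_r3^{-r}$. If $s,t$ lie in different $r$-cells, then at $(s,t)$
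\begin{equation}\label{cancel}
2\varepsilon v_r3^{-r}\,\Gamma^{(r)}=-\varepsilon v_r\sum_{p:\,J_{p-3}\ge r}P_{J_{p-2}}\Pi_p.
\end{equation}
If $s\ne t$ lie in the same $r$-cell, then $r\ge1$ and $3^r>|s-t|$. In that case the two sides of \eqref{cancel} have norms at most $2\varepsilon a(3^r)$ and $\varepsilon v_r\sum_{j>r}3^{-j}\le\varepsilon a(3^r)$, respectively.

The sum over $r$ of the right-hand sides of \eqref{cancel} is exactly minus the first term of \eqref{total}. So the design consisting of all blocks from Steps 1 and 2 satisfies, by \eqref{basic},
\[
\Big\|\sum_ie_i\Gamma_i(s,t)\Big\|_\Box\le6\varepsilon\sum_{j:\,3^j>|s-t|}a(3^j)\le C\varepsilon\,a(|s-t|).
\]
By \eqref{large} its total weight is at most $2\varepsilon+2\varepsilon\sum_{r\ge0}v_r3^{-r}\le C\varepsilon$. The blocks of Step 2 have length $3^{\max_pJ_{p-2}}$, which proves the last assertion.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{lower}}\label{completion}

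Choose $R_0\ge2$ with $C_0\sum_{R\ge R_0}3^{-R}\le\frac12$. We proceed in stages $R=R_0,R_0+1,\dots$ Stage $R$ uses Proposition \ref{design} with $\varepsilon:=3^{-R}$ and involves a finite set ${\cal N}_R$ of tops. These tops will exceed $R$, $N(\varepsilon)$ and all tops of earlier stages. Put
\[
z(N,R):=R\,(N+R)\,3^{(N+R)/2}\,\lambda_{N+R}.
\]

\emph{Step 1: choice of the weights.} For (i) we consider the bands $(N-\lfloor\eta N\rfloor,N]$, and for (ii) the bands $(N_{k-1},N_k]$. In both cases $W_N-W_{N-h}\ge\frac\eta4W_N$ for large tops $N$, by the monotonicity of $W_N/(N+1)$ and by \eqref{Nk}. So there is $\kappa_R>0$, independent of $N$, such that for large $N$ the height \eqref{height} is at least $z(N,R)$ when
\[
e_N:=\min\big\{\varepsilon/2,\ \kappa_RW_N^2/\lambda_{N+R}^2\big\}.
\]
By Section \ref{ternary}, the sum of the $e_N$ over the tops under consideration diverges. It still diverges after we discard finitely many tops and all those with $e_N<3^{-\eta N}$, and then restrict the epochs to a suitable residue class modulo $4$.

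For (i), choose ${\cal N}_R$ among the remaining tops with $\sum_{N\in{\cal N}_R}e_N\ge1$, and apply Proposition \ref{design} to each band separately. For (ii), choose ${\cal N}_R$ with $\varepsilon/2\le\sum_{N\in{\cal N}_R}e_N\le\varepsilon$, and apply it once to all these bands. In both cases each $N\in{\cal N}_R$ gets a block $B_N$ of length $3^N$, weight $e_N$ and height $z(N,R)$. We say that a copy of $B_N$ \emph{fires} if \eqref{fire} occurs with $z=z(N,R)$.

Suppose that a firing copy of $B_N$ appears among $U_1,\dots,U_{3^{N+R}}$. By the triangle inequality there is $n\le3^{N+R}$ with $n\|\widehat F_n-F\|_\infty\ge z(N,R)/2$. Then $n\ge z(N,R)/2$, and the ratio in \eqref{div} is at least $R/(2\log3)$. Each stage is finite. So \eqref{div} follows if this happens almost surely for infinitely many $N$.

\emph{Step 2: proof of (i).} For each $N\in\bigcup_R{\cal N}_R$, fill the window $\{3^N+1,\dots,2\cdot3^N\}$ as follows. Select a block of the design of $N$ with probability equal to its weight, and fill the window with independent copies of it. With the remaining probability use i.i.d.\ uniform variables. Treat different windows independently, and put independent uniform variables at all other times.

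Within a window, the law of a pair is Lebesgue measure plus $\sum_ie_i\Gamma_i(s,t)$. All other pairs are independent. Hence $\alpha_2(n)\le a(n)$. The window of $N$ is a firing copy of $B_N$ with probability at least $3e_N/100$, so the second Borel--Cantelli lemma gives \eqref{div}.

Dependence between $(U_t)_{t\le k}$ and $(U_t)_{t\ge k+n}$ can only come from a window containing both $k$ and $k+n$. Let $e$ be the total weight of its design. The joint law of the two parts of this window and the product of their laws both dominate $(1-e)^2$ times Lebesgue measure. So their total variation distance is at most $2e$. Since $e\to0$ as the window length grows, $\beta(n)\to0$.

\emph{Step 3: proof of (ii).} Collect the blocks of all stages, with lengths $L_i$ and weights $e_i$. Add a block of length one, with weight at least $\frac12$, so that $\sum_ie_i=1$. Put $\mu:=(\sum_ie_i/L_i)^{-1}\in[1,2]$. Let $(Y_t)$ be the Markov chain on $\{(i,s):0\le s<L_i\}$ that moves from $(i,s)$ to $(i,s+1)$ if $s<L_i-1$, and otherwise jumps to $(i',0)$ with probability $\mu e_{i'}/L_{i'}$. It is irreducible and aperiodic, and we run it under its stationary law $\pi(i,s)=e_i/L_i$. Attach an independent copy of block $i$ to each passage through the states $(i,\cdot)$, and let $U_t$ be the entry number $s$ of the current copy if $Y_t=(i,s)$. Then $(U_t)$ is strictly stationary with uniform marginals.

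Entries of different copies are independent and uniform given the chain. So the law of $(U_t,U_{t+n})$ minus Lebesgue measure is
\[
\sum_i\frac{e_i}{L_i}\sum_{s<L_i}\Gamma_i(s,s+n).
\]
The map $s\mapsto\Gamma_i(s,s+n)$ has period $L_i$. Thus the contribution of one design is the average of $\sum_ie_i\Gamma_i(s,s+n)$ over a common period. The costs add up to at most $\frac12$, and therefore $\alpha_2(n)\le a(n)$.

Next, condition on $(Y_t,U_t)_{t\le k}$, and let ${\sf P}$ be the transition matrix. Unless the copy covering $k$ also covers $k+n$, the conditional law of $(U_t)_{t\ge k+n}$ arises from ${\sf P}^n(Y_k,\cdot)$ through the same kernel that produces the unconditional law from $\pi$. Hence
\[
\beta(n)\le\sum_{i:\,L_i>n}e_i+\ex\big[\|{\sf P}^n(Y_1,\cdot)-\pi\|_{\rm TV}\big],
\]
which tends to zero by the convergence theorem for positive recurrent aperiodic chains.

Finally, number the copies that start after time $1$ by $m=1,2,\dots$ They are i.i.d.\ with mean length $\mu\le2$. So almost surely copy $m$ ends before time $3m$ for all large $m$. For $N\in{\cal N}_R$, let $E_N$ be the event that some copy with $3^{N+R-2}<m\le3^{N+R-1}$ is a firing copy of $B_N$. The numbers $N+R$ are all different, so these events are independent. Each copy is a firing copy of $B_N$ with probability at least $\frac3{100}e_N3^{-N}$. Thus $\pr[E_N]\ge1-\exp(-3^Re_N/150)$. Since $x\mapsto1-\exp(-x)$ is subadditive,
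\[
\sum_{N\in{\cal N}_R}\pr[E_N]\ge1-\exp(-1/300)\qquad\mbox{for every }R\ge R_0.
\]
Almost surely infinitely many $E_N$ occur, and Step 1 yields \eqref{div}. This proves Theorem \ref{lower}.

\section{Proof of Theorem \ref{plug}\,(ii)}\label{sec mean}

We now measure heights at the single point $y=\frac13$ in \eqref{fire}, and prove a substitute for Proposition \ref{design}. Given $\varepsilon$, fix an integer $J\ge N(\varepsilon)$. Take finitely many disjoint bands in $(J,\infty)$ with weights as in the proposition, and let $N^*$ be the largest top. Cover the rest of $(J,N^*]$ by one-point bands $\{j\}$ with weights $3^{-\eta j}$. Apply Lemma \ref{burst} to each band with
\[
i=l'=0,\qquad l=1,\qquad w_j:=\varepsilon V_j/V_J.
\]
Take $w_*=w_{N^*}$ for the last band and $w_*=0$ for the others. The hypotheses of the lemma again follow from \eqref{large}. By summation by parts, the sum of $e\Gamma$ over these bursts is
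\[
\varepsilon\Big(P_J+\sum_{J<j\le N^*}\frac{v_j}{V_J}P_{j-1}\Big)(q_1-q_0).
\]
The term with $P_J$ is cancelled by the block of Lemma \ref{strat} with the single quadruple $(0,J,0,1)$ and weight $2\varepsilon$. By \eqref{basic} the resulting design has cost at most $C\varepsilon$. The given bands obtain blocks whose height at $y=\frac13$ is
\[
3^{N/2}\Big(\frac{W_N-W_{N-h}}{108\sqrt{V_J}}\sqrt{\varepsilon/e_N}-1\Big).
\]
This is \eqref{height} with $c_0N$ replaced by a constant that depends on $\varepsilon$ but not on the bands. As $\kappa_R$ may depend on $R$, Section \ref{completion} applies with $z(N,R):=R\,3^{(N+R)/2}\lambda_{N+R}$. It yields an absolutely regular sequence $(U_i)$ of uniform variables with $\alpha_2(n)\le a(n)$, strictly stationary if \eqref{S} fails, such that
\[
\limsup_{n\to\infty}\frac{|\sum_{i=1}^n(\eins_{[0,1/3]}(U_i)-\frac13)|}{\sqrt n\,\lambda(n)}=\infty\qquad\pr\mbox{-a.s.}
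\]
The variables $X_i:=\eins_{[0,1/3]}(U_i)$ have the required properties.

\end{document}
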